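# Iterated vector closures of free disposal sets in linear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $C$ be a convex cone in a real linear space $Y$. We determine how many times the vector closure must be applied before every set $A+C$ becomes vectorially closed. The answer is an explicit ordinal, computed from the codimension of $C-C$ and the iterated vector closures of $C$ itself. A second formula covers convex sets $A$. Every ordinal up to $\omega_1$ occurs, but for a vectorially closed cone $C\neq Y$ the answer is always $1$, $2$ or $\omega_1$. In complete metrizable vector spaces, we also characterize the cones for which a given number of steps produces the topological closure of every $A+C$.

**Keywords** Free disposal set · Vector closure · Nonsolid cone · $\sigma$-property · Relative uniform convergence

## 1 Introduction and preliminaries

Let $C$ be a convex cone in a real linear space $Y$. A vector optimization problem with image set $A$ is often studied through the set $A+C$. The sets of this form are the *free disposal* sets, that is, the sets $E$ with $E+C=E$. If $Y$ carries no topology, a standard substitute for the closure is the *vector closure* [1],
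$$\operatorname{vcl}(A):=\{x\in Y:\ \exists v\in Y,\ \exists t_k\downarrow0 \ \text{ such that }\ x+t_kv\in A\ \text{ for all }k\},$$
where the $t_k$ are positive. A set $A$ is *vectorially closed* if $\operatorname{vcl}(A)=A$.

Chinaie, Fakhar, Fakhar and Hajisharifi [6] based their existence results for weak minimal elements on the vectorial closedness of $A+C$. They proved that $\operatorname{vcl}(A+C)=\operatorname{cl}(A+C)$ for every $A$ when $C$ has an interior point in a vector topology [6, Theorem 1]. It follows that $\operatorname{vcl}(A+C)$ is vectorially closed whenever $C$ has an algebraic interior point [6, Corollary 2]. For other cones, one application of the vector closure may not be enough. This leads to the question studied here:

*Given $C$, how many vector closures are needed to close every set $A+C$?*

Some special cases are known. For $C=\{0\}$ and convex sets, the problem goes back to Nikodym and Klee; see [14]. One step is enough in finite dimensions, and no countable number of steps is enough in infinite dimensions. Convex cones that need a prescribed finite number of steps appear in [7]. For $C=\{0\}$ and arbitrary subsets of the plane, the answer is $\omega_1$, by the work of Greco [11] and Frič [10].

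There is also related work on relative uniform convergence. The $\sigma$-property is the classical condition under which the relative uniform adherence is idempotent; see [15] for vector lattices and [8, Proposition 2.2] for preordered spaces. A subset of $c_{00}$ that needs more than one step is given in [5, Example 2.1]. Specially built spaces with long closure processes appear in [8], for ideals of infinitesimals, and in [4], for order adherence. In a different setting, Fremlin [9] proved that sequential closure in $C_p(X)$ needs either one step or $\omega_1$ steps. To our knowledge, the number of steps has not been computed for a general ordering cone.

We compute this number for every convex cone, both for arbitrary and for convex free disposal sets. Section 2 contains the main construction. As long as the iterated closures of $C$ lack the $\sigma$-property, it produces sets that reach a prescribed shape after a prescribed number of steps. Section 3 gives the formulas and shows that all their values occur. It also shows that in *every* Archimedean directed space without the $\sigma$-property, relative uniform adherence needs $\omega_1$ steps, even for convex sets. Section 4 gives a necessary and sufficient condition for the conclusion of [6, Theorem 1] in complete metrizable spaces.

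We now fix the notation. Cones contain $0$ and need not be pointed or proper. We put
$$H:=C-C,\qquad d(C):=\dim(Y/H),$$
and call $C$ *generating* if $H=Y$. Finite-dimensional spaces carry their usual topology. The space of finitely supported real sequences is $c_{00}$, its positive cone is $c_{00}^+$, and $\mathbb R^M$ is identified with the span of its first $M$ unit vectors.

For $A\subseteq Y$, define
$$A^0:=A,\qquad A^{\alpha+1}:=\operatorname{vcl}(A^\alpha),\qquad A^\alpha:=\bigcup_{\beta<\alpha}A^\beta\quad\text{for limit }\alpha .$$
The definition of $\operatorname{vcl}$ involves only sequences, so $A^{\omega_1}$ is the smallest vectorially closed set containing $A$. The iterates commute with affine bijections. For a linear surjection $T$, they satisfy
$$(T^{-1}(B))^\alpha=T^{-1}(B^\alpha). \tag{1}$$

We use the following notions.

- $\kappa(C)$ is the least ordinal $\alpha$ such that $E^\alpha$ is vectorially closed for every free disposal set $E$. The ordinal $\kappa_{\rm co}(C)$ is defined in the same way using only convex $E$. Thus $\kappa_{\rm co}(C)\le\kappa(C)\le\omega_1$.
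- Let $D$ be a convex cone. A vector $q\in D$ *$D$-dominates* $h$ if $\lambda q-h\in D$ for some, and hence all larger, $\lambda>0$. The cone $D$ has the *$\sigma$-property* if for every sequence in $D$, or equivalently in $D-D$, one element of $D$ dominates all its terms. Every cone with an algebraic interior point relative to $D-D$ has this property.
- $s(C)$ is the least countable ordinal $\alpha$ such that $C^\alpha$ has the $\sigma$-property. If there is none, $s(C):=\omega_1$.
- Let $1\le\alpha<\omega_1$. A sequence of ordinals $\alpha_m<\alpha$ *approaches* $\alpha$ if, for each $\beta<\alpha$, we have $\alpha_m\ge\beta$ for all large $m$. Such a sequence always exists, and it can be taken constant if $\alpha$ is a successor.

The next proposition collects some elementary facts.

**Proposition 1** *Let $E\subseteq Y$ and $\alpha\le\omega_1$.*

(i) *If $E$ is convex, then $x\in\operatorname{vcl}(E)$ if and only if $x+(0,1]v\subseteq E$ for some $v$, and $E^\alpha$ is convex. Moreover, $C^\alpha$ is a convex cone with $C\subseteq C^\alpha\subseteq H$.*

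(ii) *If $E$ is free disposal, then $E^\alpha+C^\alpha=E^\alpha$.*

(iii) *Let $W$ be a finite-dimensional subspace of $H$. There are $q\in C$ and a norm on $W$ such that $\|w\|q-w\in C$ for all $w\in W$. If $E$ is free disposal, then the closure of $E\cap W$ in $W$ is contained in $\operatorname{vcl}(E)$.*

*Proof* (i) The description of $\operatorname{vcl}(E)$ follows from convexity, after rescaling $v$. It shows that the vector closure preserves convex sets and convex cones. Increasing unions preserve them as well. Finally, subspaces are vectorially closed.

(ii) Suppose that $E+D=E$ for a convex cone $D$. If $x+t_kv\in E$ and $c+(0,1]w\subseteq D$, then $x+c+t_k(v+w)\in E$ for large $k$. Hence $\operatorname{vcl}(E)+\operatorname{vcl}(D)=\operatorname{vcl}(E)$. The assertion follows by transfinite induction.

(iii) Write the vectors of a basis of $W$ as $b_i=c_i-c_i'$ with $c_i,c_i'\in C$, and put $q:=\sum_i(c_i+c_i')$. Then $q\pm b_i\in C$, so the $\ell_1$-norm of this basis has the required property. Let $x_k\in E\cap W$ converge to $x$. Then $x+\varepsilon q\in x_k+C\subseteq E$ whenever $\|x_k-x\|\le\varepsilon$. Thus $x\in\operatorname{vcl}(E)$. □

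## 2 Some properties of iterated vector closures

In this section, we first bound the number of steps for cones with the $\sigma$-property. We then construct sets for which the process is long. The case $F=\{0\}$ of the first result is the familiar diagonal argument; compare [8, Proposition 2.2].

**Proposition 2** *Let $D$ be a convex cone with the $\sigma$-property, and let $Y=(D-D)\oplus F$, where $F$ is a finite-dimensional normed space. For a set $E$ with $E+D=E$, put*
$$E^*:=\{x:\ \exists q\in D\ \ \forall\varepsilon>0\ \ \exists f\in F \text{ with } \|f\|<\varepsilon \text{ and } x+\varepsilon q+f\in E\}.$$
*Then the following hold.*

(i) $E^{\omega_1}\subseteq E^*$.

(ii) *If $\dim F=1$, then $E^*\subseteq E^2$.*

(iii) *We have $E^*\subseteq E^1$ in each of the following cases: $F=\{0\}$; $E$ is convex; $\dim F=1$ and $\operatorname{vcl}(D)=D-D$.*

*Proof* Clearly $E\subseteq E^*$, so for (i) it suffices to show that $E^*$ is vectorially closed. Let $x+t_kv\in E^*$, with corresponding vectors $q_k\in D$, and let $t_k\downarrow0$. Write $v=h+f_0$ with $h\in D-D$ and $f_0\in F$. Choose $q\in D$ that dominates $h$ and every $q_k$.

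Given $\varepsilon>0$, choose first $k$ and then $\delta\in(0,\varepsilon/2)$ such that
$$t_k\|f_0\|<\tfrac\varepsilon2,\qquad \tfrac\varepsilon2q-t_kh\in D,\qquad \tfrac\varepsilon2q-\delta q_k\in D .$$
There is $f\in F$ with $\|f\|<\delta$ and $x+t_kv+\delta q_k+f\in E$. Therefore $x+\varepsilon q+(t_kf_0+f)\in E$, and $\|t_kf_0+f\|<\varepsilon$. So $x\in E^*$, which proves (i).

Now let $x\in E^*$. There are $q\in D$ and $f_k\to0$ in $F$ with
$$x+q/k+f_k\in E. \tag{2}$$
If $f_k=0$ for infinitely many $k$, then $x\in E^1$. This covers the case $F=\{0\}$.

If $E$ is convex, then $x$ lies in the closure of the finite-dimensional convex set $E\cap(x+\mathbb Rq+F)$. The segment from $x$ to a relative interior point of this set shows that $x\in E^1$.

It remains to treat $\dim F=1$. We may assume that, along a subsequence, $f_k=t_ke$ with $e\in F$ fixed and $t_k\downarrow0$. For each $\varepsilon>0$, relation (2) gives $x+\varepsilon q+t_ke\in E$ for large $k$ in this subsequence. Hence $x+\varepsilon q\in E^1$, and so $x\in E^2$.

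If $\operatorname{vcl}(D)=D-D$, there is also $v$ with $-q+(0,1]v\subseteq D$. Then $v-\lambda q\in D$ for all $\lambda\ge0$. By (2),
$$x+t_k(e+v)=\Big(x+\frac qk+t_ke\Big)+t_k\Big(v-\frac{q}{kt_k}\Big)\in E,$$
and so $x\in E^1$. □

We turn to the case where the $\sigma$-property fails.

**Lemma 1** *Let $\alpha$ be a countable ordinal with $1\le\alpha\le s(C)$. There is a sequence $(q_m)$ in $C$ such that, for each $\beta<\alpha$, every finite-dimensional subspace of $Y$ meets only finitely many of the sets $(0,1]q_m+C^\beta$.*

*Proof* For each $\beta<\alpha$, choose a sequence in $C^\beta$ whose terms are not all $C^\beta$-dominated by one element of $C^\beta$. List the terms of these countably many sequences as $h_1,h_2,\dots$. Since $h_j\in H$, there is $c_j\in C$ with $c_j-h_j\in C$. Put $q_m:=c_1+\dots+c_m$.

Let $W$ be a finite-dimensional subspace, and let $q\in C$ be given by Proposition 1(iii) for $W\cap H$. If $W$ meets $(0,1]q_m+C^\beta$, then the common point lies in $W\cap H$. So $q$ $C^\beta$-dominates $q_m$, and hence also $h_1,\dots,h_m$. If this happened for infinitely many $m$, then $q$ would $C^\beta$-dominate the whole sequence chosen for $\beta$, which is impossible. □

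Let $1\le\alpha<\omega_1$. We call a sequence $(E_m)$ of convex free disposal subsets of $C$ an *$\alpha$-family* for $C$ if

(F1) $0\in E_m^\alpha$ for all $m$;

(F2) for each $\beta<\alpha$, every finite-dimensional subspace meets only finitely many of the sets $E_m^\beta$.

We shall need to follow sums $\sum_m\lambda_mE_m$ through many closures. The closure of a sum can be larger than the sum of the closures, so we replace sums by intersections. For $\beta\le\alpha$, put
$$G_\beta:=\{(y,\lambda)\in C^\beta\times c_{00}^+:\ y\in\lambda_mE_m^\beta\ \text{ whenever }\lambda_m>0\}.$$
These sets increase with $\beta$. Since each $E_m$ is a free disposal subset of $C$,
$$\Big(c+\sum_m\lambda_me_m,\ \lambda\Big)\in G_0\qquad(c\in C,\ \lambda\in c_{00}^+,\ e_m\in E_m). \tag{3}$$

**Lemma 2** *Let $(E_m)$ be an $\alpha$-family and $\beta<\alpha$. Suppose that $(y_k,\lambda^k)\in G_\beta$ and that all $y_k$ lie in a finite-dimensional subspace $W$. Then all $\lambda^k$ lie in one space $\mathbb R^M$. If also $y_k\to y$ and $\lambda^k\to\lambda$, then $(y,\lambda)\in G_{\beta+1}$.*

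*Proof* Since $y_k\in C^\beta\subseteq H$, we may assume that $W\subseteq H$. If $\lambda^k_m>0$, then $y_k/\lambda_m^k\in W\cap E_m^\beta$. So the first assertion follows from (F2).

If $\lambda_m>0$, then $y_k/\lambda^k_m\to y/\lambda_m$ in $W$. The set $E_m^\beta$ is free disposal, so Proposition 1(iii) gives $y/\lambda_m\in E_m^{\beta+1}$. In the same way, $y\in C^{\beta+1}$. □

The next proposition is the main tool of the paper. It attaches a set of smaller rank to each term of a sequence, as in the spaces of Arhangel'skii and Franklin [3]. Lemmas 1 and 2 allow this to be done for any cone, and with convex sets.

**Proposition 3** *Let $\alpha\le s(C)$ be countable. Let $S$ be a nonempty countable subset of a finite-dimensional subspace of $Y$, and let $B=S$ or $B=\operatorname{conv}S$. Then there is a free disposal set $E$, which is convex if $B=\operatorname{conv}S$, such that*
$$E^\beta\subseteq B+C^\beta\quad(\beta\le\alpha),\qquad E^\alpha=B+C^\alpha .$$
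*Moreover, if $\alpha\ge1$, then $C$ has an $\alpha$-family.*

*Proof* We use induction on $\alpha$. For $\alpha=0$, take $E:=B+C$.

Let $\alpha\ge1$, let $(\alpha_m)$ approach $\alpha$, and take $(q_m)$ from Lemma 1. Apply the induction hypothesis to $\alpha_m$ and the set $(0,1]q_m=\operatorname{conv}\{q_m/j:j\ge1\}$. This gives convex free disposal sets $E_m$ with
$$E_m^\beta\subseteq(0,1]q_m+C^\beta\qquad(\beta\le\alpha_m),$$
and with equality for $\beta=\alpha_m$. In particular, $E_m\subseteq C$ and $0\in E_m^{\alpha_m+1}\subseteq E_m^\alpha$. For fixed $\beta<\alpha$, the displayed inclusion holds for all large $m$, so Lemma 1 gives (F2). Thus $(E_m)$ is an $\alpha$-family.

Write $S=\{a_m:m\ge1\}$, allowing repetitions, and put $a(\lambda):=\sum_m\lambda_ma_m$.

- If $B=S$, let $E:=\bigcup_m(a_m+E_m)$, and let $\Lambda$ be the set of unit vectors of $c_{00}$.
- If $B=\operatorname{conv}S$, let $E:=\operatorname{conv}\bigcup_m(a_m+E_m)$, and let $\Lambda:=\{\lambda\in c_{00}^+:\sum_m\lambda_m=1\}$.

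In both cases $E$ is free disposal, $a(\Lambda)=B$, and each set $\Lambda\cap\mathbb R^M$ is compact. We claim that
$$E^\beta\subseteq\{a(\lambda)+y:\ \lambda\in\Lambda,\ (y,\lambda)\in G_\beta\}\qquad(\beta\le\alpha). \tag{4}$$
For $\beta=0$ this follows from (3), and limit steps are immediate. Suppose that (4) holds for some $\beta<\alpha$, and let $x\in E^{\beta+1}$. Then
$$x+t_kv=a(\lambda^k)+y_k$$
with $t_k\downarrow0$, $\lambda^k\in\Lambda$ and $(y_k,\lambda^k)\in G_\beta$. All $y_k$ lie in the finite-dimensional span of $S\cup\{x,v\}$. By Lemma 2, all $\lambda^k$ lie in one set $\Lambda\cap\mathbb R^M$. Along a subsequence, $\lambda^k\to\lambda\in\Lambda$ and $y_k\to y:=x-a(\lambda)$. Lemma 2 now gives $(y,\lambda)\in G_{\beta+1}$, which proves (4).

By (4), $E^\beta\subseteq B+C^\beta$ for $\beta\le\alpha$. Conversely, (F1) gives $a_m\in a_m+E_m^\alpha\subseteq E^\alpha$. Hence $B\subseteq E^\alpha$, using the convexity of $E^\alpha$ in the second case. Proposition 1(ii) yields $B+C^\alpha\subseteq E^\alpha$. □

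We also need long closure processes in the plane. Their existence is known [10, 11], and we include a short proof.

**Lemma 3** *Let $\alpha<\omega_1$, and let $p$ be a vertex of a nondegenerate closed triangle $\Delta\subseteq\mathbb R^2$. There is $B\subseteq\Delta$ with $p\in B^{\alpha+1}\setminus B^\alpha$.*

*Proof* We use induction on $\alpha$. By affine invariance, assume that $p=0$ and that the other vertices are $(1,0)$ and $(1,1)$. For $\alpha=0$, take $B:=\{(1/n,0):n\ge1\}$.

For $\alpha\ge1$, let $(\alpha_m)$ approach $\alpha$. Let $\Delta_m$ be the triangle with vertices
$$p_m:=(2^{-m},0),\qquad(2^{-m},4^{-m}),\qquad(\tfrac32\,2^{-m},4^{-m}).$$
These triangles are disjoint and lie in $\Delta\cap\{(u,w):0\le w\le u^2\}$. Each $\Delta_m$ meets the horizontal axis only at $p_m$. Choose $B_m\subseteq\Delta_m$ with $p_m\in B_m^{\alpha_m+1}\setminus B_m^{\alpha_m}$, and put $B:=\bigcup_mB_m$. All iterates of $B_m$ stay in $\Delta_m$.

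We show that $B^\beta=\bigcup_mB_m^\beta$ for $\beta\le\alpha$. Only successor steps need an argument. Let $\beta<\alpha$, and suppose that $x+t_kv\in B^\beta_{m_k}$ with $t_k\downarrow0$. If some index $m$ occurs infinitely often, then $x\in B_m^{\beta+1}$. Otherwise $m_k\to\infty$, so $x=0$. Writing $v=(v_1,v_2)$, we get $0\le t_kv_2\le t_k^2v_1^2$, and hence $v_2=0$. Thus $p_{m_k}=t_kv\in B_{m_k}^\beta$, which is impossible once $\alpha_{m_k}\ge\beta$.

Consequently, $B^\alpha$ contains every $p_m$ but not $0$. So $0\in B^{\alpha+1}\setminus B^\alpha$. □

## 3 The number of vector closures

In this section, we compute $\kappa(C)$ and $\kappa_{\rm co}(C)$, derive some consequences, and show that every ordinal up to $\omega_1$ occurs.

**Theorem 1** *Let $C$ be any convex cone in a real linear space $Y$. Put $s:=s(C)$ and $d:=d(C)$.*

(a) *If $d\ge2$ or $s=\omega_1$, then $\kappa(C)=\omega_1$. Otherwise,*
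$$\kappa(C)=\begin{cases}s+d,&\text{if } C^{s+d}=C-C,\\ s+d+1,&\text{if } C^{s+d}\ne C-C.\end{cases}$$

(b) *If $d$ is infinite or $s=\omega_1$, then $\kappa_{\rm co}(C)=\omega_1$. Otherwise,*
$$\kappa_{\rm co}(C)=\begin{cases}s,&\text{if } C^{s}=Y,\\ s+1,&\text{if } C^{s}\ne Y.\end{cases}$$

*Proof* Suppose first that $s<\omega_1$ and $d$ is finite. The cone $D:=C^s$ has the $\sigma$-property, and $D-D=H$. For a free disposal set $E$, Proposition 1(ii) gives $E^s+D=E^s$. If $D=Y$, then $E^s$ is empty or equal to $Y$, so $\kappa(C)\le s$. All the other countable upper bounds in (a) and (b) follow by applying Proposition 2 to $E^s$.

We prove the lower bounds in three steps.

*Step 1.* Let $\alpha\le s$ be countable, and suppose that $C^\alpha\ne Y$. Choose $v$ with $-v\notin C^\alpha$. By Proposition 3, there is a convex free disposal set $E$ with
$$E^\alpha=(0,1]v+C^\alpha .$$
Then $0\in E^{\alpha+1}\setminus E^\alpha$, and so $\kappa(C)\ge\kappa_{\rm co}(C)\ge\alpha+1$.

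The cone $Y$ has the $\sigma$-property, so $C^\alpha\neq Y$ for every $\alpha<s$. Therefore both ordinals are at least $s$. They are at least $s+1$ if $s<\omega_1$ and $C^s\ne Y$. This proves both parts when $s=\omega_1$, and it proves (b) for finite $d$. It also proves (a) when $d=0$, and when $d=1$ and $C^{s+1}=H$.

*Step 2.* Let $d=1$, $s<\omega_1$ and $C^{s+1}\ne H$. Put $D:=C^s$. There is $q\in D$ with $-q\notin\operatorname{vcl}(D)$, since otherwise $H=D-D\subseteq\operatorname{vcl}(D)$. Choose $e\notin H$, and put
$$S:=\{q/n+e/n^2:\ n\ge1\}.$$
By Proposition 3, there is a free disposal set $E$ with $E^s=S+D$. For $n\ge j$ we have $q/j+e/n^2\in E^s$. Hence $q/j\in E^{s+1}$ for all $j$, and $0\in E^{s+2}$.

Suppose that $0\in E^{s+1}$. Then there are $h\in H$, $\mu\in\mathbb R$, $t_k\downarrow0$ and integers $n_k\ge1$ with
$$t_k(h+\mu e)-q/n_k-e/n_k^2\in D .$$
Since $D\subseteq H$, we get $\mu t_k=n_k^{-2}$. So $\mu>0$ and $n_k\to\infty$. Multiplying by $n_k$ gives $-q+h/(\mu n_k)\in D$. This contradicts the choice of $q$. Hence $\kappa(C)\ge s+2$.

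*Step 3.* If $d\ge2$, take a linear surjection $T:Y\to\mathbb R^2$ that vanishes on $H$. Every preimage under $T$ is free disposal, so (1) and Lemma 3 give $\kappa(C)=\omega_1$.

If $d$ is infinite, take a linear surjection $T:Y\to c_{00}$ that vanishes on $H$. The cone $c_{00}^+$ is vectorially closed and lacks the $\sigma$-property, so $s(c_{00}^+)=\omega_1$. By Step 1, for each countable $\alpha$ there is a convex set $B\subseteq c_{00}$ with $B^{\alpha+1}\ne B^\alpha$. Taking preimages gives $\kappa_{\rm co}(C)=\omega_1$. □

The cases with $\kappa(C)\le1$ can be read off from Theorem 1. They show exactly how far the solidity assumption can be relaxed if one step is to suffice.

**Corollary 1** *The set $\operatorname{vcl}(A+C)$ is vectorially closed for every $A\subseteq Y$ if and only if one of the following holds:*

(i) *$C$ is generating and has the $\sigma$-property;*

(ii) $\operatorname{vcl}(C)=Y$;

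(iii) *$C$ has the $\sigma$-property and $\operatorname{vcl}(C)$ is a hyperplane.*

If $C$ is vectorially closed, then $C^\alpha=C$ for all $\alpha$, so $s(C)$ is $0$ or $\omega_1$. Theorem 1 then leaves only three values.

**Corollary 2** *Let $C\ne Y$ be vectorially closed. Then:*

(i) *$\kappa(C)=1$ if $C$ is a hyperplane, or if $C$ is generating and has the $\sigma$-property;*

(ii) *$\kappa(C)=2$ if $d(C)=1$, $C$ has the $\sigma$-property, and $C$ is not a hyperplane;*

(iii) *$\kappa(C)=\omega_1$ in all other cases.*

*Moreover, $\kappa_{\rm co}(C)=1$ if $d(C)$ is finite and $C$ has the $\sigma$-property, and $\kappa_{\rm co}(C)=\omega_1$ otherwise.*

Suppose that $Y$ is ordered by a generating cone $C$. The *relative uniform adherence* of $A$ is the set of those $x$ for which there are $x_n\in A$ and $w\in C$ with $w\pm n(x_n-x)\in C$ for all $n$. By Proposition 1(i), $Y$ is Archimedean exactly when $C$ is vectorially closed.

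**Corollary 3** *Let $Y$ be an Archimedean ordered vector space whose positive cone $C$ is generating. If $C$ has the $\sigma$-property, then relative uniform adherence is idempotent. Otherwise, for every countable $\alpha$ there is a convex set whose $\alpha$-th and $(\alpha+1)$-th iterated adherences differ.*

*Proof* The first assertion is [8, Proposition 2.2]. For the second, let $E$ be free disposal. If $x_n\in E$ and $w\pm n(x_n-x)\in C$, then $x+w/n\in E$. Conversely, every sequence $x+t_kv$ with $t_k\downarrow0$ converges relatively uniformly to $x$, because $C$ is generating. So the adherence of $E$ is $\operatorname{vcl}(E)$, which is again free disposal. The two iterations therefore agree on $E$, and Theorem 1(b) applies with $s=\omega_1$. □

**Example 1** A closed ray in $\mathbb R^2$ has $\kappa=2$ and $\kappa_{\rm co}=1$. The cone of nonnegative polynomials in $\mathbb R[t]$ is generating and vectorially closed, but no polynomial dominates all powers $t^{2n}$. For this cone, $\kappa=\kappa_{\rm co}=\omega_1$.

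**Example 2** Let $C=\mathbb R_+^I$ be the Pareto cone for a nonempty set $I$ of criteria. Let $\mathfrak b$ be the least size of a family of nonnegative sequences that is unbounded under eventual domination. A sequence $(c_n)$ in $C$ is dominated by one vector exactly when there are $\lambda_n>0$ with $\sup_nc_n(i)/\lambda_n<\infty$ for each $i\in I$. Equivalently, the family of sequences $(c_n(i))_n$, $i\in I$, is bounded under eventual domination. This gives the known fact that $C$ has the $\sigma$-property exactly when $|I|<\mathfrak b$; compare [12].

By Corollary 2, $\kappa(C)=1$ if $|I|<\mathfrak b$, and $\kappa(C)=\omega_1$ otherwise. For $|I|=\aleph_1$, which of these two values occurs is independent of ZFC.

The gap in Corollary 2 disappears for cones that are not vectorially closed. Convex sets and cones with long closure sequences are not new [7, 14]. Here we need cones whose iterates fill the space at a prescribed step.

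**Theorem 2** *For every countable ordinal $\alpha$, there is a convex cone $K$ in a space $X$ of dimension $\aleph_0$ such that*
$$K^\alpha=X,\qquad K^\beta\ne X\quad(\beta<\alpha). \tag{5}$$
*Every such cone is generating and satisfies $s(K)=\kappa(K)=\kappa_{\rm co}(K)=\alpha$. Consequently, $\kappa$ and $\kappa_{\rm co}$ take every value up to $\omega_1$ on the convex cones of $c_{00}$.*

*Proof* Assume (5). Then $K$ is generating by Proposition 1(i), and $s(K)\le\alpha$. Suppose that $K^\beta$ has the $\sigma$-property for some $\beta<\alpha$. A vector dominating all members of a countable basis and their negatives is then an algebraic interior point of $K^\beta$. Since $K^\beta\neq X$, the separation theorem places $K^\beta$ in a vectorially closed half-space. This contradicts $K^\alpha=X$. Hence $s(K)=\alpha$, and Theorem 1 gives the other equalities.

We construct $K$ by induction. For $\alpha=0$, take $K=X=c_{00}$. For $\alpha=1$, take the cone
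$$L:=\{0\}\cup\{z\in c_{00}:\text{ the last nonzero coordinate of $z$ is positive}\}.$$
It satisfies $L\cap(-L)=\{0\}$ and $\operatorname{vcl}(L)=c_{00}$.

Let $\alpha$ be a limit ordinal, and let $(\alpha_m)$ approach it. Take cones $K_m\subseteq X_m$ satisfying (5) for $\alpha_m$, and put $K:=\bigoplus_mK_m$ in $X:=\bigoplus_mX_m$. Proposition 1(i) and induction give $K^\beta=\bigoplus_mK_m^\beta$ for every $\beta$. So (5) holds.

Finally, let $K\subseteq X$ satisfy (5) for some $\alpha\ge1$. We construct a cone for $\alpha+1$. Since $s(K)=\alpha$, Proposition 3 gives an $\alpha$-family $(E_m)$ for $K$, with associated sets $G_\beta$. List the nonzero points of $L$ with rational coordinates as $z_1,z_2,\dots$, and put $z(\lambda):=\sum_m\lambda_mz_m$. Every nonzero point of $L$ lies in the open upper half-space of some $\mathbb R^n$, and hence in a simplex with rational vertices in that half-space. Thus $z(c_{00}^+)=L$.

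Consider the convex cone
$$P:=\Big\{\Big(c+\sum_m\lambda_me_m,\ z(\lambda)\Big):\ c\in K,\ \lambda\in c_{00}^+,\ e_m\in E_m\Big\}\subseteq X\times c_{00}.$$
We claim that
$$P^\beta\subseteq\{(y,z(\lambda)):(y,\lambda)\in G_\beta\}\qquad(\beta\le\alpha). \tag{6}$$
The case $\beta=0$ is (3), and limit steps are immediate. For the successor step, let $\beta<\alpha$ and
$$(y,u)+t_k(v,w)=(y_k,z(\lambda^k)),\qquad(y_k,\lambda^k)\in G_\beta,\qquad t_k\downarrow0 .$$
By Lemma 2, all $\lambda^k$ lie in one set $\mathbb R^M_+$. Since $L\cap(-L)=\{0\}$, the linear map $z$ does not vanish on $\mathbb R^M_+\setminus\{0\}$. By compactness of the unit simplex, the convergence of $z(\lambda^k)$ forces $(\lambda^k)$ to be bounded. A subsequence converges to some $\lambda$. Then $u=z(\lambda)$, and $(y,\lambda)\in G_{\beta+1}$ by Lemma 2. This proves (6).

In particular, $P^\alpha\subseteq X\times L$. Conversely, the convex cone $P^\alpha$ contains $K^\alpha\times\{0\}=X\times\{0\}$ and all points $(e_m,z_m)$ with $e_m\in E_m$. So $P^\alpha=X\times L$ and $P^{\alpha+1}=X\times c_{00}$. Thus $P$ satisfies (5) for $\alpha+1$.

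The value $\omega_1$ is attained by $c_{00}^+$. □

**Remark 1** All four cases of the formula in Theorem 1(a) occur for each countable $s$. Take $K$ from Theorem 2 with $\alpha=s$, and consider
$$K\subseteq X,\qquad K\times\mathbb R_+\subseteq X\times\mathbb R,\qquad K\times\{0\}\subseteq X\times\mathbb R,\qquad K\times\mathbb R_+\times\{0\}\subseteq X\times\mathbb R^2 .$$
The iterates of these products are computed factor by factor, so all four cones have the same invariant $s$. Their values of $\kappa$ are $s$, $s+1$, $s+1$ and $s+2$, respectively.

## 4 Vector closure and topological closure

In this section, $Y$ is an *F-space*, that is, a topological vector space whose topology is given by a complete F-norm $|\cdot|$. Local convexity is not assumed. We determine when a given iterate of the vector closure equals the topological closure on all free disposal sets.

The following lemma rests on the classical Baire category argument for generating cones; see Klee [13] and Andô [2].

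**Lemma 4** *Every closed convex cone $D\subseteq Y$ has the $\sigma$-property. If $Y=(D-D)\oplus F$ with $F$ finite-dimensional and $E+D=E$, then $\operatorname{cl}(E)\subseteq E^*$, where $E^*$ is defined in Proposition 2.*

*Proof* Given $c_n\in D$, choose $\varepsilon_n>0$ with $|\varepsilon_nc_n|\le2^{-n}$. Then $\sum_n\varepsilon_nc_n$ belongs to $D$ and dominates every $c_n$.

For the second assertion, put
$$P_r:=\{c-c'+f:\ c,c'\in D,\ f\in F,\ |c|,|c'|,|f|\le r\}\qquad(r>0).$$
These sets are symmetric and absorbing, and $P_r+P_r\subseteq P_{2r}$. By Baire's theorem, each $\operatorname{cl}(P_r)$ is a neighborhood of $0$. Given $y\in\operatorname{cl}(P_r)$, we can therefore choose successively $p_j\in P_{2^{-j}r}$ with
$$y-p_0-\dots-p_j\in\operatorname{cl}(P_{2^{-j-1}r}).$$
Then $y=\sum_jp_j$. The three component series converge in the closed sets $D$, $D$ and $F$, so $y\in P_{2r}$. Hence every $P_r$ is a neighborhood of $0$.

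Let $x\in\operatorname{cl}(E)$. Choose $x_k\in E$ with $k(x_k-x)\in P_{2^{-k}}$, and write $k(x_k-x)=c_k-c_k'+f_k$ accordingly. For $q:=\sum_kc_k\in D$, we obtain
$$x+\frac qk+\frac{f_k}k=x_k+\frac{q-c_k+c_k'}{k}\in E .$$
Since $f_k/k\to0$ in $F$, it follows that $x\in E^*$. □

**Theorem 3** *Let $C$ be any convex cone in an F-space $Y$, and let $\alpha\le\omega_1$.*

(a) *We have $(A+C)^\alpha=\operatorname{cl}(A+C)$ for every $A\subseteq Y$ if and only if $C^{\omega_1}$ is closed, $d(C)\le1$ and $\alpha\ge\kappa(C)$.*

(b) *The same equality holds for every convex $A$ if and only if $C^{\omega_1}$ is closed, $d(C)$ is finite and $\alpha\ge\kappa_{\rm co}(C)$.*

*Proof* Closed sets are vectorially closed. So the bounds on $\alpha$ are necessary, and taking $A=\{0\}$ shows that $C^{\omega_1}$ must be closed.

Suppose that $d(C)\ge2$. Let $T:Y\to\mathbb R^2$ be a linear surjection that vanishes on $H$, and put
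$$E:=T^{-1}(\{(1/n,1/n^2):n\ge1\}).$$
A line meets a parabola at most twice, so $E$ is vectorially closed by (1). It is also free disposal. If $Tu_1=(1,0)$ and $Tu_2=(0,1)$, then the points $u_1/n+u_2/n^2$ of $E$ converge to $0\notin E$. So the equality in (a) fails.

Suppose that $d(C)$ is infinite. Then $H$ lies in a subspace that is not closed. Indeed, if $H$ is closed, the infinite-dimensional metrizable space $Y/H$ has a discontinuous linear functional, and we take the preimage of its kernel. Such a subspace is convex, free disposal and vectorially closed. So the equality in (b) fails.

Conversely, assume the conditions in (a) or (b), and let $E:=A+C$. The cone $D:=C^{\omega_1}$ is closed, and $D-D=H$. The set $Q:=E^{\omega_1}$ is vectorially closed and satisfies $Q+D=Q$. In case (b), it is also convex. Lemma 4 and Proposition 2 give
$$\operatorname{cl}(Q)\subseteq Q^*\subseteq Q^2=Q .$$
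Hence $Q=\operatorname{cl}(E)$. Finally, $E^\alpha=Q$ by the assumption on $\alpha$. □

Taking $\alpha=1$ identifies the cones for which the conclusion of [6, Theorem 1] holds.

**Corollary 4** *Let $C$ be a convex cone in an F-space. Then $\operatorname{vcl}(A+C)=\operatorname{cl}(A+C)$ for every $A$ if and only if $\operatorname{vcl}(C)$ is closed and one of the conditions in Corollary 1 holds.*

*In particular, if $C$ is closed, this happens exactly when $C$ is generating or is a hyperplane. For the other closed cones with $d(C)=1$, two steps always give the topological closure. If $d(C)\ge2$, no number of steps gives it for all $A$.*

*Proof* If $\kappa(C)\le1$, then $C^{\omega_1}=\operatorname{vcl}(C)$, and $d(C)\le1$ by Theorem 1. So the first assertion follows from Theorem 3 and Corollary 1. For closed cones, use also Lemma 4 and Corollary 2. □

**Remark 2** Examples 1 and 2 of [6] show that the interior assumption cannot simply be deleted from [6, Theorem 1]. It is not, however, a necessary condition. The positive cone of $L^p[0,1]$, $0<p<\infty$, has empty algebraic interior, and it satisfies the conclusion by Corollary 4. Both examples of [6] have $\kappa(C)=1$. In the first, $C$ is a dense hyperplane, so $C^{\omega_1}$ is not closed. The second uses the weak* topology of $\ell_\infty$, and it shows that Theorem 3 does not extend to all topological vector spaces.

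## References

1. Adán, M., Novo, V.: Weak efficiency in vector optimization using a closure of algebraic type under cone-convexlikeness. Eur. J. Oper. Res. **149**, 641–653 (2003)
2. Andô, T.: On fundamental properties of a Banach space with a cone. Pac. J. Math. **12**, 1163–1169 (1962)
3. Arhangel'skii, A.V., Franklin, S.P.: Ordinal invariants for topological spaces. Mich. Math. J. **15**, 313–320 (1968)
4. Avilés, A., Taylor, M.A., Tradacete, P.: Order closure, order adherence and Fatou norms. arXiv:2609.06689 (2026)
5. Bilokopytov, E., Troitsky, V.G.: Relative uniform completion of a vector lattice. arXiv:2601.09015 (2026)
6. Chinaie, M., Fakhar, F., Fakhar, M., Hajisharifi, H.R.: Weak minimal elements and weak minimal solutions of a nonconvex set-valued optimization problem. J. Glob. Optim. **75**, 131–141 (2019)
7. Cimprič, J., Marshall, M., Netzer, T.: Closures of quadratic modules. arXiv:0904.1468 (2009)
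8. Emelyanenkov, I.A., Emelyanov, E.Yu.: Relative uniform convergence and Archimedean property in pre-ordered vector spaces and Abelian groups. arXiv:2602.16419 (2026)
9. Fremlin, D.H.: Sequential convergence in $C_p(X)$. Comment. Math. Univ. Carol. **35**, 371–382 (1994)
10. Frič, R.: On plane topologies with high sequential order. Comment. Math. Univ. Carol. **31**, 33–36 (1990)
11. Greco, G.H.: The sequential defect of the cross topology is $\omega_1$. Topol. Appl. **19**, 91–94 (1985)
12. Hager, A.W., van Mill, J.: Egoroff, $\sigma$, and convergence properties in some archimedean vector lattices. Stud. Math. **231**, 269–285 (2015)
13. Klee, V.L.: Boundedness and continuity of linear functionals. Duke Math. J. **22**, 263–269 (1955)
14. Klee, V.L.: Iteration of the "lin" operation for convex sets. Math. Scand. **4**, 231–238 (1956)
15. Luxemburg, W.A.J., Zaanen, A.C.: Riesz Spaces I. North-Holland, Amsterdam (1971)
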